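# Counting the minimization problems behind an equilibrium problem with the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekeland's principle for equilibrium problems is classically stated for bifunctions that vanish on the diagonal and satisfy the triangle inequality, the model being $f(x,y)=g(y)-g(x)$. We ask how many minimization problems are needed to produce all the equilibria of such a bifunction on a set $D\subseteq\mathbb R^n$, and of its perturbations by differences. Regularity is assumed only for the functions $f(x,\cdot)$. If $D$ is compact and these functions are uniformly bounded in a quasianalytic Denjoy–Carleman class, finitely many problems suffice. In every non-quasianalytic class this fails, on every compact set with infinitely many components. If $D$ is connected and the functions are $C^n$, one problem suffices, and this fails for $C^{n-1,\alpha}$, $0<\alpha<1$. If they are affine, as in a variational inequality, the sharp bound is $2^n$. For polynomials of degree at most $d$ on subsets of the line, the worst case lies between $2d-2$ and $2d$.

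*Keywords:* Equilibrium problem; Triangle inequality; Ekeland's principle; Quasianalytic class; Antipodal set

## 1. Introduction

Given a nonempty set $D\subseteq\mathbb R^n$ and a function $f:D\times D\to\mathbb R$, the equilibrium problem asks for a point

$$\bar x\in D\quad\text{such that } f(\bar x,y)\geqslant 0,\ \forall y\in D. \tag{EP}$$

We call $f$ *triangular* if

$$f(x,x)=0,\qquad f(x,z)\leqslant f(x,y)+f(y,z),\qquad\forall x,y,z\in D,$$

and we call the functions $f(x,\cdot)$ its *sections*.

Oettli and Théra [11] and Bianchi, Kassay and Pini [4] extended Ekeland's principle to triangular bifunctions. In [4] this leads to existence theorems on sets that need not be convex. Every *difference* $f(x,y)=g(y)-g(x)$ is triangular, and then (EP) is the minimization of $g$. To show that their class is larger, the authors of [4] give an example that jumps on the diagonal [4, Remark 2.1]. This suggests a question: how far from a minimization problem can (EP) be when $f$ is triangular and regular?

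Later existence results replace the triangle inequality by an estimate $f(x,y)\geqslant g(y)-g(x)$, or by cyclic antimonotonicity (see [1,2,6]). They reach some of the solutions through one function $g$. Fechner [8] represents continuous triangular bifunctions as suprema of differences, with no bound on how many are needed. To our knowledge, this number has not been studied.

In this paper we study the least number $\nu(f)$ of minimization problems that together give all the solutions of (EP) and of its perturbations by differences (Definition 2.1). For a triangular $f$ we prove the following.

- If $D$ is compact and the sections are uniformly of a quasianalytic class, then $\nu(f)$ is finite. Quasianalyticity is necessary for this conclusion whenever $D$ has infinitely many components (Section 3).
- If $D$ is connected and the sections are $C^n$, then $f$ is a difference. The order $n$ cannot be lowered (Section 4).
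- If the sections are affine, then $\nu(f)\leqslant2^n$ on any $D$, and we determine the cases of equality. If $n=1$ and they are polynomials of degree at most $d$, then $\nu(f)\leqslant 2d$, and $2d-2$ occurs for $d\geqslant2$ (Section 5).

None of the upper bounds assumes continuity, or even measurability, in the first variable.

## 2. Reduction to minimization problems

Every nonempty subset of $D$ is the set of minimizers of some function, so a meaningful reduction has to survive perturbations. For $\varphi:D\to\mathbb R$, let $S(f,\varphi)$ be the solution set of (EP) for the bifunction $f(x,y)+\varphi(y)-\varphi(x)$.

**Definition 2.1.** A family $G$ of real functions on $D$ *reduces* $f$ if

$$S(f,\varphi)=\bigcup_{g\in G}\operatorname*{argmin}_D\,(g+\varphi),\qquad\forall\varphi:D\to\mathbb R.$$

The least cardinality of such a family is denoted by $\nu(f)$.

For a triangular $f$ and $a,b,x,y\in D$, put

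$$\rho(x,y):=f(x,y)+f(y,x),\qquad u_{ab}:=f(a,\cdot)-f(b,\cdot).$$

Then $\rho$ is a pseudometric. We say that $x$ and $y$ are *equivalent* if $\rho(x,y)=0$, and we call the equivalence classes the *classes* of $f$. The following elementary inequalities (cf. [8]) are used throughout.

**Lemma 2.1.** *Let $f$ be triangular and $a,b,y,z\in D$. Then*

(i) $u_{ab}(a)\leqslant u_{ab}(z)\leqslant u_{ab}(b)$, *and* $u_{ab}(b)-u_{ab}(a)=\rho(a,b)$;

(ii) $|u_{ab}(y)-u_{ab}(z)|\leqslant\rho(y,z)$.

**Proof.** The triangle inequality gives $-f(b,a)\leqslant f(a,z)-f(b,z)\leqslant f(a,b)$, which is (i). For (ii), add the inequalities $f(a,y)-f(a,z)\leqslant f(z,y)$ and $f(b,z)-f(b,y)\leqslant f(y,z)$, and then exchange $y$ and $z$. □

By (i), two points are equivalent exactly when their sections differ by a constant. If $a$ and $b$ are inequivalent, the function

$$w_{ab}:=\frac{2u_{ab}-u_{ab}(a)-u_{ab}(b)}{\rho(a,b)}$$

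satisfies

$$|w_{ab}|\leqslant1\ \text{ on }D,\qquad w_{ab}(a)=-1,\qquad w_{ab}(b)=1. \tag{2.1}$$

**Proposition 2.1.** *Let $f$ be triangular, and let $A\subseteq D$ contain exactly one point of each class. Then $G=\{f(a,\cdot):a\in A\}$ reduces $f$, and $\nu(f)$ is the number of classes. In particular, $\nu(f)=1$ if and only if $f$ is a difference.*

**Proof.** For $g=f(a,\cdot)$ we have

$$g(y)-g(x)\leqslant f(x,y),\qquad\forall x,y\in D, \tag{2.2}$$

with equality for all $y$ when $x$ is equivalent to $a$. By the inequality, every minimizer of $g+\varphi$ belongs to $S(f,\varphi)$. By the equality, every point of $S(f,\varphi)$ equivalent to $a$ minimizes $g+\varphi$. Thus $G$ reduces $f$.

Let $G'$ be any family that reduces $f$. For $g\in G'$, the choice $\varphi=-g$ gives $S(f,\varphi)=D$, so $g$ satisfies (2.2). Now fix $x\in D$ and choose $\varphi=-f(x,\cdot)$. Since $x\in S(f,\varphi)$, some $g\in G'$ satisfies $g(y)-f(x,y)\geqslant g(x)$ for all $y$. Hence $f(x,\cdot)=g-g(x)$, and inequivalent points require different members of $G'$. □

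**Remark 2.1.** The family $G$ also describes the $\epsilon$-equilibrium points of [4]. By (2.2) and its equality case, $f(\bar x,y)\geqslant-\epsilon\|\bar x-y\|$ for all $y$ if and only if $\bar x$ minimizes $g+\epsilon\|\cdot-\bar x\|$ for some $g\in G$.

**Remark 2.2.** The systems in [4, Theorem 2.2] are covered as well. There $D=\prod_{i=1}^mD_i$, and the functions $f_i:D\times D_i\to\mathbb R$ satisfy

$$f_i(x,x_i)=0,\qquad f_i(z,x_i)\leqslant f_i(z,y_i)+f_i(y,x_i).$$

If $y_i=z_i$, we get $f_i(z,\cdot)\leqslant f_i(y,\cdot)$, and equality follows by symmetry. Hence $f_i(x,y_i)=\tilde f_i(x_i,y_i)$, with $\tilde f_i$ triangular on $D_i$. The system has the same solutions as (EP) for $f(x,y)=\sum_i\tilde f_i(x_i,y_i)$, and $\nu(f)=\prod_i\nu(\tilde f_i)$.

## 3. Finite reductions on compact sets

We first recall the Denjoy–Carleman classes (see, for instance, [5, Section 4]). A *weight sequence* is a nondecreasing, logarithmically convex sequence $M=(M_k)_{k\geqslant0}$ with $M_0=1$ and $\sup_{k\geqslant1}(M_{k+1}/M_k)^{1/k}<\infty$. For an open set $U\subseteq\mathbb R^n$ and $h>0$, let $X_h(U)$ be the Banach space of functions $g\in C^\infty(U)$ with finite norm

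$$\|g\|:=\sup_{\beta\in\mathbb N^n}\ \sup_{z\in U}\frac{|\partial^\beta g(z)|}{h^{|\beta|}\,|\beta|!\,M_{|\beta|}}.$$

A function is *of class $M$* if it belongs locally to such spaces. This class is stable under products, composition and differentiation. It is *quasianalytic* if each of its germs with zero Taylor series is zero. By the Denjoy–Carleman theorem, this happens if and only if

$$\sum_{k\geqslant1}\frac{M_{k-1}}{kM_k}=\infty. \tag{3.1}$$

The choice $M_k=1$ gives the real analytic functions, and $M_k=\log^k(k+e)$ gives a larger quasianalytic class. The Gevrey classes, $M_k=k!^s$ with $s>0$, are not quasianalytic.

**Definition 3.1.** Let $D$ be compact. The sections of $f$ are *of class $M$* if each $f(x,\cdot)$ is the restriction of a function $F_x\in X_h(U)$, for some $h>0$ and some open $U\supseteq D$. They are *uniformly* of class $M$ if $h$, $U$ and a bound for $\|F_x\|$ can be chosen independently of $x$.

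The following is our main result.

**Theorem 3.1.** *Assume that*

(i) *$D$ is compact and $f$ is triangular;*

(ii) *$M$ is a quasianalytic weight sequence;*

(iii) *the sections of $f$ are of class $M$.*

*Then $\nu(f)$ is at most countable. If the sections are uniformly of class $M$, then $\nu(f)$ is finite.*

The proof relies on the principalization theorem of Bierstone and Milman [5, Section 5], in the following form. Let $g_1,\dots,g_K$ be of a quasianalytic class $M$ near $a$, with germs not all zero. Then there is a proper map $\sigma:V'\to V$ of class $M$, from a manifold of class $M$ onto a neighbourhood $V$ of $a$, with this property: near each point of $V'$, in suitable coordinates of class $M$ centred at that point, the ideal generated by the $g_i\circ\sigma$ is generated by one monomial.

We use it through the next lemma, where $\hat g$ denotes the Taylor series of $g$ at $a$.

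**Lemma 3.1.** *Let $g,g_1,\dots,g_K$ be of a quasianalytic class $M$ near $a$. If $\hat g$ belongs to the ideal of $\mathbb R[[z-a]]$ generated by $\hat g_1,\dots,\hat g_K$, then $|g|\leqslant C\max_i|g_i|$ near $a$, for some constant $C$.*

**Proof.** If all the germs $g_i$ vanish, so does the germ of $g$. Otherwise take $\sigma$ as above. Let $b\in\sigma^{-1}(a)$, and let $t^\gamma$ be the generating monomial in coordinates $t$ centred at $b$.

The Taylor series of $g\circ\sigma$ at $b$ is divisible by $t^\gamma$. So, for $l<\gamma_j$, the restriction of $\partial_{t_j}^l(g\circ\sigma)$ to $\{t_j=0\}$ has zero Taylor series at $b$. By quasianalyticity it vanishes near $b$. Taylor's formula, applied to one variable after another, shows that $g\circ\sigma$ is $t^\gamma$ times a smooth function. Therefore, near $b$,

$$|g\circ\sigma|\leqslant C'|t^\gamma|\leqslant C''\max_i|g_i\circ\sigma|.$$

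Since $\sigma$ is proper, finitely many of these neighbourhoods cover the preimage of a neighbourhood of $a$. Since $\sigma$ is onto, the estimate follows. □

**Proof of Theorem 3.1.** We claim that there is no sequence $\{x_k\}$ of pairwise inequivalent points whose sections have extensions $F_{x_k}$ bounded in one space $X_h(U)$, $U\supseteq D$.

By Proposition 2.1, the claim gives the second assertion. It also gives the first. Indeed, let $U_j$ be the open $1/j$-neighbourhood of $D$, and let $D_j$ consist of the points whose sections have an extension of norm at most $j$ in $X_j(U_j)$. Then $D=\bigcup_jD_j$, and each $D_j$ meets finitely many classes.

Suppose that such a sequence exists. Passing to a subsequence, we may assume that $x_k\to a\in D$ and that $\rho_k:=\rho(x_k,a)>0$ for every $k$. Choose a small open ball $B$ centred at $a$, and enlarge $h$, so that the functions

$$q_k:=F_{x_k}-F_a-F_{x_k}(a)$$

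form a bounded sequence in $X_h(B)$. We may assume that all $x_k$ lie in $B$. On $D\cap B$ we have $q_k=u_{x_ka}-u_{x_ka}(a)$, so Lemma 2.1 gives

$$q_k(a)=0,\qquad q_k(x_k)=-\rho_k,\qquad |q_k(x_l)|\leqslant\min\{\rho_k,\rho_l\},\qquad\forall k,l. \tag{3.2}$$

The gradients of the $q_k$ are uniformly bounded on $B$, hence $\rho_k\to0$.

Bounded subsets of $X_h(B)$ are relatively compact in $X_{2h}(B)$. Indeed, derivatives of order greater than $j$ contribute $O(2^{-j})$ to the norm, and the Arzelà–Ascoli theorem applies to the others. Passing again to a subsequence, we may assume that $q_k\to q$ in $X_{2h}(B)$. Letting $k\to\infty$ in (3.2), we obtain

$$q(x_l)=0,\qquad\forall l. \tag{3.3}$$

Let $I$ be the ideal of $\mathbb R[[z-a]]$ generated by all the $\hat q_k$. This ring is Noetherian, so $I$ is generated by $\hat q_1,\dots,\hat q_K$ for some $K$. Put

$$Y:=\{g\in X_{2h}(B):\ \hat g\in I\}.$$

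By Krull's intersection theorem, $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $I+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. Thus $Y$ is a closed subspace of $X_{2h}(B)$, and in particular $q\in Y$.

For each $g\in Y$, Lemma 3.1 and (3.2) give, for all large $k$,

$$|g(x_k)|\leqslant C_g\max_{i\leqslant K}|q_i(x_k)|\leqslant C_g\,\rho_k.$$

So the continuous linear functionals $g\mapsto g(x_k)/\rho_k$ are pointwise bounded on the Banach space $Y$. By the Banach–Steinhaus theorem, their norms are bounded by a constant $C$. Applying the $k$th functional to $q_k-q$ and using (3.2) and (3.3), we get

$$1=\frac{|q_k(x_k)-q(x_k)|}{\rho_k}\leqslant C\|q_k-q\|\to0.$$

This contradiction proves the claim. □

Without quasianalyticity, the classes can separate all the components of $D$.

**Theorem 3.2.** *Let $D$ be compact, and let $M$ be a weight sequence that is not quasianalytic. Then there is a continuous triangular $f$, with sections uniformly of class $M$, whose classes are the connected components of $D$.*

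**Proof.** Let $W$ be open and closed in $D$. We first find $b\in X_1(\mathbb R^n)$ equal to $1$ on $W$ and to $0$ on $D\setminus W$. We may assume that both sets are nonempty. Let $\{\delta_k\}$ be a positive nonincreasing sequence with sum less than $\operatorname{dist}(W,D\setminus W)$. By [9, Theorem 1.4.2], there is a smooth $b$ with the required values such that

$$0\leqslant b\leqslant1,\qquad|\partial^\beta b|\leqslant \frac{C^{k}}{\delta_1\cdots\delta_k}\quad\text{for }|\beta|=k\geqslant1,$$

where $C$ depends only on $n$. Take $\delta_k=\min\{\tau,\,CM_{k-1}/(kM_k)\}$. Since the series in (3.1) converges, this choice is admissible for small $\tau>0$. Only finitely many terms are truncated by $\tau$, so $b\in X_1(\mathbb R^n)$.

The compact metric space $D$ has at most countably many open and closed subsets $W_1,W_2,\dots$. Two points lie in the same component exactly when no $W_j$ separates them. With $b_j$ corresponding to $W_j$, define

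$$f(x,y):=\sum_j\frac{2^{-j}}{1+\|b_j\|}\,|b_j(x)-b_j(y)|,\qquad x,y\in D.$$

This is a continuous pseudometric whose classes are the components. For $x\in D$, the function $|b_j(x)-b_j(\cdot)|$ agrees on $D$ with $b_j$ or with $1-b_j$. So every section has an extension in the unit ball of $X_1(\mathbb R^n)$. □

**Corollary 3.1.** *Let $D$ be a compact set with infinitely many components, and let $M$ be a weight sequence. The following conditions are equivalent:*

(i) *$\nu(f)$ is finite for every triangular $f$ on $D$ whose sections are uniformly of class $M$;*

(ii) *$M$ is quasianalytic.*

**Remark 3.1.** Finiteness in Theorem 3.1 requires both compactness and uniformity, even for analytic sections.

On $D=\mathbb Z$, the discrete metric has $\nu(f)=\infty$. Its sections extend to the functions $1-\sin^2\pi(y-x)/(\pi(y-x))^2$, which are bounded in $X_{2\pi}(\mathbb R)$ for $M_k=1$.

On $D=\{0\}\cup\{1/j:j\geqslant1\}$, put $f(0,\cdot)=0$ and

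$$f(x,y)=1-\Bigl(\frac{2xy}{x^2+y^2}\Bigr)^{k(x)},\qquad x\neq0,$$

where the integer $k(x)$ is so large that $f(x,y)\geqslant1/2$ for $y\in D\setminus\{x\}$. Since $0\leqslant f\leqslant1$ and $f(x,0)=1$ for $x\ne0$, the function $f$ is triangular. Its sections are analytic on $\mathbb R$, and no two points are equivalent.

## 4. Equilibria on connected sets

From now on $D$ need not be compact. Suppose that $f$ is triangular with differentiable sections, and that $D$ is open and connected. By Lemma 2.1(i), the gradient of $f(a,\cdot)$ at $b$ equals that of $f(b,\cdot)$ at $b$. It is therefore independent of $a$, and $f$ is a difference.

A general connected set may contain no differentiable path, and the answer then depends on the order of smoothness. The threshold is the same as in Morse's theorem on critical values [10]. We follow Yomdin's idea [15] of replacing smooth functions by their Taylor polynomials on small cubes. The count inside each cube comes from (2.1).

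**Lemma 4.1.** *Let $f$ be triangular, $A\subseteq D$ and $\delta>0$. Let $\mathcal V$ be a linear space of functions on $A$, of dimension at most $r$, that contains the constants. Assume that, for each $x\in A$, the section $f(x,\cdot)$ is uniformly within $\delta$, on $A$, of a member of $\mathcal V$. Then $A$ is covered by at most $3^r$ sets of $\rho$-diameter at most $24\delta$.*

**Proof.** Let $Z\subseteq A$ be a finite set with $\rho(a,b)>12\delta$ for all distinct $a,b\in Z$. Each $w_{ab}$ is within $4\delta/\rho(a,b)<1/3$ of some $v\in\mathcal V$. By (2.1), the function $p=3v/4$ satisfies $|p|\leqslant1$ on $Z$ and $p(b)-p(a)\geqslant1$.

Give $\mathcal V|_Z$ the supremum norm. The evaluations at the points of $Z$ lie in the unit ball of its dual, at mutual distances at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $|Z|\leqslant3^r$. For a maximal $Z$, the closed $\rho$-balls of radius $12\delta$ centred in $Z$ cover $A$. □

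Let $\mathcal H^s_\rho$ denote the $s$-dimensional Hausdorff outer measure for $\rho$, without normalizing constant.

**Theorem 4.1.** *Let $U\supseteq D$ be open in $\mathbb R^n$, and let $k\geqslant1$ be an integer. Assume that*

(i) *$f$ is triangular;*

(ii) *each section $f(x,\cdot)$ is the restriction of a function $F_x\in C^k(U)$.*

*Then $\mathcal H_\rho^{n/k}(D)=0$. If $k\geqslant n$, every connected subset of $D$ lies in one class. In particular, if $k\geqslant n$ and $D$ is connected, then $f$ is a difference.*

**Proof.** For the first assertion it suffices to consider $D\cap Q$, where $Q\subset U$ is a closed cube, of side $\ell$. Fix $\eta>0$. Let $A_j$ be the set of points $x\in D\cap Q$ with this property: on every cube of side $t\leqslant\ell/j$ contained in $Q$, the function $F_x$ is within $\eta t^k$ of a polynomial of degree at most $k$. By Taylor's formula and the uniform continuity on $Q$ of the $k$th derivatives of each $F_x$, the sets $A_j$ increase to $D\cap Q$.

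Divide $Q$ into $N^n$ equal cubes, where $N\geqslant j$. Apply Lemma 4.1 to the part of $A_j$ in each of them, with $r=\binom{n+k}{n}$. This covers $A_j$ by at most $3^rN^n$ sets of $\rho$-diameter at most $24\eta(\ell/N)^k$. Letting $N\to\infty$, we get

$$\mathcal H^{n/k}_\rho(A_j)\leqslant3^r(24\eta)^{n/k}\ell^n.$$

Hausdorff measure is a regular outer measure, so it is continuous along increasing sequences of arbitrary sets. The same bound therefore holds for $D\cap Q$. Now let $\eta\to0$.

If $k\geqslant n$, the first assertion, applied with $n$ in place of $k$, gives $\mathcal H^1_\rho(D)=0$. By Lemma 2.1(ii), every set $u_{ab}(D)$ is then Lebesgue null. Let $a,b$ belong to a connected set $E\subseteq D$. Since $u_{ab}$ is continuous, $u_{ab}(E)$ is a null interval, that is, a point. By Lemma 2.1(i), $\rho(a,b)=0$. □

Thus the example in Theorem 3.2 has as many classes as a triangular bifunction with smooth sections can have. Next we show that the order $n$ is optimal. The set we use is a version of Whitney's arc [14].

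**Proposition 4.1.** *For every $n\geqslant1$ and $0<\alpha<1$, there are a compact connected set $D\subset\mathbb R^n$ and a triangular $f$ on $D$ such that $f$ extends to a function in $C^{n-1,\alpha}(\mathbb R^{2n})$ and $\nu(f)$ is the cardinality of the continuum.*

**Proof.** For $n=1$, take $f(x,y)=|x-y|$ on $[0,1]$. Let $n\geqslant2$, and put

$$s=n-1+\alpha,\qquad L=2^n,\qquad\lambda=L^{-1/s}<1/2.$$

Choose homotheties $S_1,\dots,S_L$ of ratio $\lambda$ that map $Q=[0,1]^n$ onto disjoint cubes in its interior. Fix distinct points $a,b\in\partial Q$. Choose disjoint polygonal arcs: $\gamma_0$ from $a$ to $S_1a$, then $\gamma_i$ from $S_ib$ to $S_{i+1}a$ for $0<i<L$, and $\gamma_L$ from $S_Lb$ to $b$. Apart from their endpoints, the arcs are to lie in $\operatorname{int}Q\setminus\bigcup_iS_iQ$.

Put $\Phi(E)=\bigcup_i\gamma_i\cup\bigcup_iS_iE$. The sets $\Phi^j(Q)$ are compact, connected and decreasing. Hence their intersection $D$ is compact and connected, and $D=\Phi(D)$. There is a unique function $\psi:D\to[0,1]$ such that

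$$\psi=\frac iL\ \text{ on }\gamma_i,\qquad\psi(S_iz)=\frac{i-1+\psi(z)}L,\quad z\in D.$$

Indeed, the right-hand sides define a contraction on the functions $D\to[0,1]$ that take the value $0$ at $a$ and $1$ at $b$.

The compact pieces $\gamma_i$ and $S_iD$ meet only at the points $S_ia$ and $S_ib$. Near each of these points $\psi$ is constant, because $D$ coincides with $\gamma_0$ near $a$ and with $\gamma_L$ near $b$. By compactness there is $\kappa>0$ such that $\|x-y\|\geqslant\kappa$ whenever $\psi(x)\neq\psi(y)$ and no $S_iD$ contains both $x$ and $y$.

Now take any $x,y\in D$ with $\psi(x)\ne\psi(y)$. Let $j\geqslant0$ be the largest integer such that both points lie in one set $S_{i_1}\cdots S_{i_j}D$. Then $\|x-y\|\geqslant\kappa\lambda^j$ and $|\psi(x)-\psi(y)|\leqslant L^{-j}$, so

$$|\psi(x)-\psi(y)|\leqslant\kappa^{-s}\|x-y\|^s.$$

The function $f(x,y)=|\psi(x)-\psi(y)|$ is triangular and satisfies a Hölder estimate of the same exponent $s$ on $D\times D$. Prescribe the value zero for all its derivatives of orders $1$ to $n-1$. The Hölder estimate is then exactly the compatibility condition of Whitney's extension theorem [12, Chapter VI, Theorem 4], which gives an extension in $C^{n-1,\alpha}(\mathbb R^{2n})$. The classes of $f$ are the level sets of $\psi$, and $\psi(D)=[0,1]$. □

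## 5. Variational inequalities and polynomial problems

For affine and polynomial sections, $\nu(f)$ has bounds that do not depend on $D$. We start with variational inequalities, where $f(x,y)=\langle T(x),y-x\rangle$ for some $T:D\to\mathbb R^n$. This $f$ is triangular if and only if

$$\langle T(x)-T(y),z-y\rangle\leqslant0,\qquad\forall x,y,z\in D. \tag{5.1}$$

For $T(x)=-x$, condition (5.1) says that no three points of $D$ form an obtuse angle. Erdős asked how large such a set can be, and Danzer and Grünbaum answered with the following theorem. A finite set $A\subset\mathbb R^n$ is *antipodal* if, for all distinct $a,b\in A$, some affine function $u$ satisfies $u(a)<u(b)$ and $u(a)\leqslant u\leqslant u(b)$ on $A$.

**Theorem 5.1** (see [7]). *An antipodal subset of $\mathbb R^n$ has at most $2^n$ points. Equality holds only for the vertex set of an $n$-dimensional parallelotope.*

**Theorem 5.2.** *Let $D\subseteq\mathbb R^n$, and let $f(x,y)=\langle T(x),y-x\rangle$ be triangular. Then $\nu(f)\leqslant2^n$. Equality holds if and only if, after an affine change of coordinates, $D=\{0,1\}^n$ and*

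$$f(x,y)=\langle p,y-x\rangle+\sum_{i=1}^nc_i\max\{x_i-y_i,0\} \tag{5.2}$$

*for some $p\in\mathbb R^n$ and $c_1,\dots,c_n>0$.*

**Proof.** The functions $u_{ab}$ are affine, with linear part $T(a)-T(b)$. By Lemma 2.1(i), every finite set of pairwise inequivalent points is antipodal. This gives the bound.

If equality holds, we may assume that $A=\{0,1\}^n$ is a set of representatives of the classes. For $a,b\in A$, the function $u_{ab}$ attains its minimum over $A$ at $a$ and its maximum at $b$. So its $i$th coefficient vanishes whenever $a_i=b_i$. It follows that $T_i(x)=p_i-c_ix_i$ on $A$, for suitable constants $p_i$ and $c_i$. This is (5.2) on $A\times A$, and $c_i=\rho(0,e_i)>0$.

Up to a constant, $u_{0e_i}(z)=c_iz_i$. By Lemma 2.1(ii), every coordinate is therefore constant on each class, and so $D=A$. Conversely, (5.2) is triangular, and $\rho(x,y)=\sum_ic_i|x_i-y_i|$ separates all $2^n$ points. □

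**Remark 5.1.** If $D$ lies in no hyperplane, the classes are the level sets of $T$. On such a set, an operator whose variational inequality satisfies the hypotheses of [4, Theorem 2.1] takes at most $2^n$ values.

Suppose now that $f$ is triangular and its sections are polynomials of degree at most $d$. The nonconstant monomials embed $D$ in $\mathbb R^{r-1}$, where $r=\binom{n+d}n$, and the sections become affine. Hence $\nu(f)\leqslant2^{r-1}$. On the line this gives $2^d$, but the true growth is linear.

To prove this, we use the inequality of Baran [3] and Totik [13]. Let $E$ be a finite union of nondegenerate compact intervals. Let $\mu$ be its equilibrium measure in the sense of potential theory, which is a probability measure with a density $\omega$. Then every real polynomial $p$ of degree at most $d$ with $|p|\leqslant R$ on $E$ satisfies

$$|p'(t)|\leqslant\pi d\,\omega(t)\sqrt{R^2-p(t)^2},\qquad t\in\operatorname{int}E. \tag{5.3}$$

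**Theorem 5.3.** *Let $D\subseteq\mathbb R$ and $d\geqslant1$. Assume that*

(i) *$f$ is triangular;*

(ii) *each section of $f$ is the restriction of a polynomial of degree at most $d$.*

*Then $\nu(f)\leqslant2d$. For every $d\geqslant2$, there are such $D$ and $f$ with $\nu(f)=2d-2$.*

**Proof.** Let $x_1<\dots<x_N$ be pairwise inequivalent, with $N\geqslant2$. For $i<N$, let $p_i$ be a polynomial of degree at most $d$ that extends $w_{x_ix_{i+1}}$. Let $E$ be the set

$$\bigl\{t\in\mathbb R:\ |p_i(t)|\leqslant\sqrt2,\ \forall i\bigr\}$$

with its isolated points removed. It is a finite union of compact intervals, and by (2.1) all the $x_j$ lie in its interior.

Put $\theta_i=\arccos(p_i/\sqrt2)$ on $E$. By (2.1), $\theta_i(x_j)\in[\pi/4,3\pi/4]$ for all $i,j$. Integrating (5.3) gives

$$|\theta_i(t)-\theta_i(t')|\leqslant\pi d\,\mu([t,t'])\qquad\text{whenever }[t,t']\subseteq E.$$

At each endpoint of a component of $E$, some $\theta_i$ equals $0$ or $\pi$. So the interval from $x_j$ to either endpoint of its component has $\mu$-measure at least $1/(4d)$.

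If $x_i$ and $x_{i+1}$ lie in different components, it follows that $\mu([x_i,x_{i+1}])\geqslant1/(2d)$. If they lie in the same component, this bound still holds, because $\theta_i(x_i)-\theta_i(x_{i+1})=\pi/2$. Adding the parts of $E$ to the left of $x_1$ and to the right of $x_N$, we obtain

$$1\geqslant\frac{N-1}{2d}+\frac2{4d}=\frac N{2d}.$$

For the example we adapt Zakharov's doubling of acute sets [16]. Let $l=d-1$, let $L_1,\dots,L_l$ be the Lagrange polynomials for the nodes $1,\dots,l$, and let $P(t)=\prod_{i=1}^l(t-i)$. For $\tau>0$ and $1\leqslant i\leqslant l$, put

$$\Psi(t)=\Bigl(L_1(t),\dots,L_l(t),\frac{P(t)}\tau,\frac{tP(t)}\tau\Bigr),\qquad t_i^\pm=i\pm\frac{\tau}{4P'(i)\sqrt{1+i^2}}.$$

As $\tau\to0$, the points $\Psi(t_i^\pm)$ tend to $(e_i,\pm v_i/4)$, where $v_i=(1,i)/\sqrt{1+i^2}$.

Let $X,Y,Z$ be three distinct limit points. If $Y$ has the same index $i$ as $X$, and $Z$ has index $j\neq i$, then

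$$\langle Y-X,Z-X\rangle\geqslant\tfrac18\bigl(1-|\langle v_i,v_j\rangle|\bigr)>0.$$

If neither $Y$ nor $Z$ has the index of $X$, this inner product is at least $1-1/4$. So, for small $\tau$, the $2l$ points $\Psi(t_i^\pm)$ are distinct and form only acute angles.

On $D=\{t_i^\pm\}$ define $f(x,y)=\langle\Psi(x),\Psi(x)-\Psi(y)\rangle$. It is triangular by (5.1), applied to $\Psi(D)$, and it has degree at most $d$ in $y$. Moreover, $\rho(x,y)=\|\Psi(x)-\Psi(y)\|^2>0$ for $x\neq y$. Hence $\nu(f)=2d-2$. □

**Remark 5.2.** Consider a system as in Remark 2.2, with $n$ scalar variables and polynomial sections of degree at most $d$. By Theorem 5.3, it reduces to at most $(2d)^n$ minimization problems, and for $d\geqslant2$ it may need $(2d-2)^n$. We do not know whether $\nu(f)\leqslant(2d)^n$ for every triangular $f$ on a subset of $\mathbb R^n$ with polynomial sections of degree at most $d$. Theorems 5.2 and 5.3 prove this for $d=1$ and for $n=1$.
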